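# The Price of Sparsity in Temporal-Difference Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse temporal-difference (TD) methods compose the Bellman operator with a rule that fits its input using few features. This paper determines how accurate such a composition can be. The setting is on-policy evaluation with exact expectations, $d$ bounded features, a value function with weights of $l_1$ norm at most $B$, and effective horizon $H\ge2$. The rule may be any map that does not depend on the transitions or rewards. Suppose that the fixed point is always unique and uses $k$ features, where $d/k$ exceeds an absolute constant. We prove that the worst-case squared error is at least of order $B^2\min\{1,H\log(d/k)/k\}$, although $k$ features suffice to approximate the value function with squared error $B^2/k$. No convexity or continuity is assumed. The bound extends to randomized rules, with sparsity measured in expectation and the worst case taken after the random choices. In that class it is attained by $l_1$ regularization with random thresholds. For deterministic rules that give up uniqueness, the optimal order is $B^2\min\{1,H/k\}$.

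---

Mahadevan and Liu [ML12] proposed mirror-descent TD as an inexpensive way to find sparse solutions of an $l_1$-regularized Bellman equation. Following [GLMH11], their error analysis treats the output as the fixed point of the Bellman operator composed with a non-expansive sparse solver. It leaves the solver open and does not bound the number of features used. One may therefore hope that a better solver would give a fixed point about as accurate as the best sparse approximation of the value function. Greedy selection [PWP12] and non-convex penalties [SS26] are natural candidates.

We show that no solver achieves this, and we measure the gap. The table gives the optimal worst-case squared error with $k$ features, up to absolute constants and capped at $B^2$. It assumes $H\ge2$ and $d\ge 2^{26}k$.

| Where sparsity is imposed | Squared error | Reference |
|---|---|---|
| On the exact value function | $B^2/k$ | Maurey [Pis81] |
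| After each backup, by any deterministic rule | $HB^2/k$ | Theorems 1, 3 |
| After each backup, with a unique fixed point (sparsity in expectation) | $HB^2\log(d/k)/k$ | Theorems 2, 4 |

The two lower bounds are the main contribution. The factor $H$ comes from a Markov chain that amplifies whatever the rule discards. The logarithm comes from a volume argument: uniqueness of the fixed point forces an accurate rule to have a Jacobian of high rank. The upper bounds adapt known penalties and show that neither lower bound can be raised.

## 1 Technical Background

### 1.1 Policy Evaluation

Let $S$ be a finite state space with a distribution $\mu$ of full support. Functions on $S$ are treated as random variables, with $\langle f,g\rangle=E_\mu[fg]$ and norm $\|\cdot\|$. A *process* is a reward function $R$ together with a transition matrix $P$ satisfying $\mu P=\mu$. Its value function is $V=(I-\gamma P)^{-1}R$, where $0<\gamma<1$. A process can thus be specified by $P$ and $V$. We write $U$ for the matrix whose rows all equal $\mu$.

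For a trace parameter $\lambda\in[0,1)$, the TD($\lambda$) operator is

$$Tv=V+M(v-V),\qquad M=\gamma(1-\lambda)(I-\gamma\lambda P)^{-1}P. \tag{1}$$

Since $\|P\|\le1$, it is a contraction with modulus $\kappa=\gamma(1-\lambda)/(1-\gamma\lambda)$ [TV97]. The *effective horizon* is

$$H=\frac1{1-\kappa}=\frac{1-\gamma\lambda}{1-\gamma},$$

which equals $1/(1-\gamma)$ for TD(0). Multiplying (1) by $I-\gamma\lambda P$ shows that, for any functions $g,y$ and $z=V-y$,

$$Tg=y\iff z=\gamma P\big(z+(1-\lambda)(y-g)\big). \tag{2}$$

### 1.2 Sparse Approximation and $l_1$ Regularization

The columns $\phi_1,\dots,\phi_d$ of $\Phi$ satisfy $|\phi_j(s)|\le1$. Let $K=\{\Phi w:\|w\|_1\le B\}$, and let $\|w\|_0$ count the nonzero weights. By Maurey's lemma, every $V\in K$ is within squared distance $B^2/k$ of a combination of $k$ features [Pis81].

Given thresholds $\beta_j>0$, the $l_1$-regularized fit of a function $y$ solves

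$$\min_w\ \tfrac12\|y-\Phi w\|^2+\sum_j\beta_j|w_j|. \tag{3}$$

With $a_j=\langle\phi_j,y-\Phi w\rangle$, its optimality conditions are

$$|a_j|\le\beta_j,\qquad a_jw_j=\beta_j|w_j|. \tag{4}$$

The methods of [KN09, GLMH11, ML12] take $y=T\Phi w$ and a common threshold $\beta_j=\beta$.

A common threshold gives no guarantee of the kind in the table, as the following version of a standard example [ZY06] shows. Let $x_1,\dots,x_d$ be independent uniform signs. Put $\phi_{1,2}=(x_1\pm3x_2)/4$ and $\phi_j=(x_1+x_j)/2$ for $j\ge3$. Take $P=U$ and $V=B(\phi_1+\phi_2)/2$, so that $T\Phi w=V$ for all $w$. The minimizer of (3) is unique, and symmetry gives $w_1=w_2$ and $w_3=\dots=w_d$. If $w_3=0\ne w_1$, the residual is a multiple of $x_1$. Then $|a_3|=2|a_1|=2\beta$, contradicting (4). For every $\beta$, the fixed point therefore either has error $B/4$ or uses at least $d-2$ features.

## 2 Proposed Framework: Sparsification Rules

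### 2.1 Rules and Backup Methods

**Definition 1:** A *rule* is any map $W:\mathbb R^S\to\mathbb R^d$, and its fit is $G=\Phi W$. The map may depend on $\Phi,\mu,\gamma,\lambda,B$ and $k$, but not on the process. A *solution* is a function with $\hat V=G(T\hat V)$, and its weights are $W(T\hat V)$. The rule is *well-posed* if every process, with any rewards, has exactly one solution.

Every non-expansive fit is well-posed. This includes all the solvers admitted by Definition 3 of [ML12].

**Definition 2:** A rule is *$k$-sparse* if $\|W(y)\|_0\le k$ for all $y$. A *randomized well-posed rule* is a random rule, jointly measurable in its seed and input, all of whose realizations are well-posed. It has *budget $k$* if $E\|W(T\hat V)\|_0\le k$ for every process with $V\in K$.

Deterministic well-posed rules are a special case. Our first lower bound also covers methods with memory.

**Definition 3:** A *backup method* is a deterministic procedure that learns about the process only by submitting weight vectors $w$ and receiving $T\Phi w$. It *touches* feature $j$ if some submitted vector has $w_j\ne0$. It outputs an estimate of $V$, which may be dense. If it outputs a sequence of estimates, its error is the limit superior of their errors.

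### 2.2 Two Rules

The first rule uses the minimax concave penalty of [Zha10] on the simplex.

---
**Algorithm 1** Concave Penalty Rule

1. Let $\psi_1,\dots,\psi_{2d}$ be the functions $\pm B\phi_j$, and let $h(t)=-\frac32B^2(1/k-t)_+^2$.
2. Given $y$, take a local minimizer $p$ of $\frac12\|y-\sum_ip_i\psi_i\|^2+\sum_ih(p_i)$ over the probability simplex.
3. Return the corresponding weights of $G(y)=\sum_ip_i\psi_i$.
---

The second is a randomized Lasso [MB10] with a particular distribution of thresholds.

---
**Algorithm 2** Random Threshold Rule

1. Set $L=\log(2d/k)$ and $\beta=8BL/k$.
2. Once and for all, draw independent standard exponentials $\eta_j$ and set $\beta_j=\beta\,(2-\min(\eta_j,L)/L)$.
3. Given $y$, return the minimizer of (3) of least Euclidean norm.
---

These thresholds can replace $\beta$ in the truncation step of sparse mirror-descent TD at no extra cost per step. Our results concern the fixed point, and we make no claim about sampled iterates.

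## 3 Lower Bound Analysis

In this section $\mu$ is uniform, so the admissible transition matrices are the doubly stochastic ones. The letter $c$ denotes a positive absolute constant. Every chain we construct has strictly positive transition probabilities.

### 3.1 Amplifying a Residual

For even $J$, a *$J$-level variable* is a function distributed uniformly on the $J$ odd multiples of $1/J$ in $(-1,1)$. Such a variable $\xi$ has $E[\xi_+]=1/4$ and $\|\xi\|\ge1/2$. The next lemma turns a residual of size about $\rho/J$ into a value error of size about $\rho$, for $J$ as large as $2\sqrt H$.

**Lemma 1** Let $H\ge2$ and $J^2\le4H$. Let $\xi$ be a $J$-level variable. Let $u$ be symmetrically distributed and independent of $\xi$, with $\Pr(|u|\ge2/J)\ge1/8$. Write $\Gamma$ for conditional expectation given $(\xi,u)$. Fix a function $y$ and numbers $\rho>0$, $c_1\ge0$, $c_2\ge24$. Then there is a process with value function $V=y+\rho(\xi+u)$ such that

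$$Tg=y\quad\text{whenever}\quad\Gamma(y-g)=\rho(c_1\xi+c_2u).$$

**Proof:** Put $Z=\xi+u$. We first show that every superlevel set $A=\{Z>s\}$ satisfies

$$0\le E[\xi1_A]\le2J^2E[u1_A]. \tag{5}$$

The left inequality holds because, given $u$, the indicator $1_A$ is nondecreasing in $\xi$. For the right one there are three cases.

- Let $|s|\le1$. Given $|u|=v$, the mean of $u1_A$ is $\frac v2\Pr(s-v<\xi\le s+v)\ge0$. Some value of $\xi$ lies within $1/J$ of $s$, so this mean is at least $1/J^2$ when $v\ge2/J$. Hence $E[u1_A]\ge1/(8J^2)$, while $E[\xi1_A]\le1/4$.
- Let $s>1$. On $A$ we have $u>1/J$, and so $\xi<Ju$.
- Let $s<-1$. On the complement of $A$ we have $-u>1/J$, and so $-\xi<-Ju$. Both variables have mean zero, which gives (5).

Now set $t=(1-\lambda)c_2$ and $Z'=Z+(1-\lambda)c_1\xi+tu$. By (5),

$$E[Z'1_A]\ge\nu E[Z1_A],\qquad\nu=1+\frac t{1+2J^2}. \tag{6}$$

We have $1-\lambda=(H-1)(1-\gamma)/\gamma$ and $H-1\ge J^2/8$. Thus $t\ge3J^2(1-\gamma)/\gamma$, and $\gamma\nu>1$.

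The sum of the $n$ largest entries of $Z'$ is concave in $n$. The same sum for $\nu Z$ is linear between consecutive sizes of superlevel sets of $Z$. By (6), the first sum dominates the second at those sizes, and hence for all $n$. Both totals are zero, so $Z'$ majorizes $\nu Z$. The Hardy–Littlewood–Pólya theorem [HLP34] then gives a doubly stochastic matrix $D$ with $DZ'=\nu Z$. Define

$$P=\Big(\frac1{\gamma\nu}D+\Big(1-\frac1{\gamma\nu}\Big)U\Big)\Gamma.$$

This matrix is doubly stochastic and positive. For $g$ as in the statement, $\Gamma(\rho Z+(1-\lambda)(y-g))=\rho Z'$. Therefore $\gamma P(\rho Z+(1-\lambda)(y-g))=\rho Z$, and (2) applies. ∎

### 3.2 The Cost of the Horizon

The factor $H$ is present even for independent orthonormal features.

**Theorem 1** Let $H\ge2$, $d\ge4k$, $S=\{\pm1\}^d$ and $\phi_j(x)=x_j$. Suppose that a backup method touches at most $k$ features on each process with $P=U$ and $V\in K$. Then on some process with $V\in K$ its squared error is at least $cB^2\min\{1,H/k\}$.

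The hypothesis holds for the iteration $w_{t+1}=W(T\Phi w_t)$, $w_0=0$, with any $k$-sparse rule. Indeed, when $P=U$ every iterate after $w_0$ equals $W(V)$. It also holds for LARS-TD [KN09] and OMP-TD [PWP12], run with exact expectations until $k$ distinct features have entered.

**Proof:** Let $y=\frac B{6k}\sum_{j\le2k}x_j$. Run the method with $P=U$ and $V=y$. Every query returns $y$. Let $A_0$ be the set of touched features.

Let $J=2^n$ be the largest power of two with $J^2\le4\min(H,k)$. Then $1\le n\le k$ and $J^2>\min(H,k)$. Outside $A_0$, choose a set $A_1\subset\{1,\dots,2k\}$ of size $k$ and distinct indices $j_1,\dots,j_n>2k$. Put

$$\xi=\sum_{i=1}^n2^{-i}x_{j_i},\qquad u=\frac4{J\sqrt k}\sum_{j\in A_1}x_j,\qquad\rho=\frac{BJ}{576\sqrt k}.$$

Then $\xi$ is a $J$-level variable independent of $u$. The Paley–Zygmund inequality applied to $u^2$ gives $\Pr(|u|\ge2/J)\ge3/16$. Every $g$ in the span of the touched features has $\Gamma g=0$, so

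$$\Gamma(y-g)=\frac B{6k}\sum_{j\in A_1}x_j=24\rho u.$$

Lemma 1 gives a second process on which all the same queries return $y$. Its value function $y+\rho(\xi+u)$ has weights of $l_1$ norm at most $B/3+\rho+4\rho\sqrt k/J<B$.

The method behaves identically on the two processes, and their value functions are at least $\rho/2$ apart. On one of them its error is at least $\rho/4$. ∎

### 3.3 The Cost of Uniqueness

**Theorem 2** Let $H\ge2$ and $d\ge2^{26}k$. There are a finite state space and $d$ features bounded by one with the following properties. Say that a rule *fails* if some process with $V\in K$ has a solution with

$$\|\hat V-V\|^2\ge cB^2\min\Big\{1,\frac{H\log(d/k)}k\Big\}.$$

(i) Every randomized well-posed rule with budget $k$ fails with probability at least $1/2$. In particular, every deterministic one fails.

(ii) Every $k$-sparse rule with a continuous fit fails, whether or not it is well-posed.

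The features come from a polytope with few vertices that contains a large cube. Such polytopes are well known [LPRT05]. We include a short construction.

**Lemma 2** For integers $a,b\ge1$, there are at most $128a2^b$ sign vectors in $\mathbb R^{ab}$ whose convex hull contains $\frac1{2\sqrt a}[-1,1]^{ab}$.

**Proof:** Draw $n=128a$ independent uniform sign vectors $v_i\in\mathbb R^a$. Khinchine's inequality gives $E|v_i^\top x|\ge\|x\|_2/\sqrt2$ [Sza76]. Symmetrization and the contraction principle [LT91] give

$$E\sup_{\|x\|_2\le1}\Big(E|v_1^\top x|-\frac1n\sum_i|v_i^\top x|\Big)\le2\sqrt{a/n}<\frac1{\sqrt2}-\frac12.$$

So some realization has $\frac1n\sum_i|v_i^\top x|\ge\|x\|_2/2$ for all $x$. Take all vectors $(\pm v_i,\dots,\pm v_i)$, with $b$ blocks and free signs. Their largest inner product with $x=(x^1,\dots,x^b)$ is

$$\max_i\sum_l|v_i^\top x^l|\ge\frac12\sum_l\|x^l\|_2\ge\frac{\|x\|_1}{2\sqrt a}.$$

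The right side is the support function of the cube. ∎

**Proof of Theorem 2:** Put

$$b=\lfloor\tfrac12\log_2(d/k)\rfloor,\qquad a=\lceil40k/b\rceil,\qquad m=ab\ge40k.$$

Let $J$ be the largest power of two with $J^2\le4\min(H,a)$. The state space is $\{1,\dots,m\}\times\{\pm1\}\times\{1,\dots,J\}$. Identify $f\in\mathbb R^m$ with the function $(i,\epsilon,l)\mapsto\epsilon f_i$, and call the space of these functions $F$.

The features are the sign vectors of Lemma 2 and one $J$-level variable $\xi$ that depends only on $l$. Their number is at most $5121\sqrt{dk}\le d$, and we repeat features to reach $d$. They have mean zero and span the orthogonal sum $F\oplus\mathbb R\xi$. Set

$$\tau=\frac B{6\sqrt a},\qquad Q=[-\tau,\tau]^m\subset F,\qquad\delta=\frac1{400},\qquad\rho=\frac{\delta\tau J}{48}.$$

Lemma 2 gives $Q\subset K/3$. Either $a=1$ or $a\le80k/b$, and $J^2>\min(H,a)$. Hence $(\rho/2)^2$ is at least the bound in the theorem, for a suitable $c$. For $y\in F$, let $G_0(y)$ be the component of $G(y)$ in $F$.

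*Step 1: a rule that does not fail satisfies*

$$\frac1m\sum_i|y_i-G_0(y)_i|\le\delta\tau\quad\text{for all }y\in Q. \tag{7}$$

Suppose that the left side equals $\alpha>\delta\tau$ at some $y\in Q$. Put $g=G(y)$ and $r=y-G_0(y)$. Replacing $\xi$ by $-\xi$ if needed, write $y-g=r+\omega\xi$ with $\omega\ge0$. Let $\sigma\in\{\pm1\}^m$ satisfy $\sigma_ir_i=|r_i|$, and put $u=2\sigma/J$. This function is symmetric and independent of $\xi$, and

$$\Gamma(y-g)=\omega\xi+\alpha\sigma=\omega\xi+\frac{\alpha J}2u,\qquad\frac{\alpha J}2\ge24\rho.$$

Lemma 1 gives a process with $V=y+\rho\xi+\rho u$ and $Tg=y$. Each of the three terms of $V$ lies in $K/3$, so $V\in K$. Since $G(Tg)=g$, the function $g$ is a solution. The coefficient of $\xi$ in $V-g$ is $\rho+\omega$, so $\|V-g\|\ge\rho/2$ and the rule fails.

*Step 2: a well-posed fit is Lipschitz on $F$.* Take distinct $y_1,y_2\in F$. Put $g_i=G(y_i)$, $\Delta y=y_1-y_2$ and $\Delta g=g_1-g_2$. For every doubly stochastic $P$, the matrix $M$ in (1) satisfies

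$$M\Delta g\ne\Delta y. \tag{8}$$

Otherwise $g_1\ne g_2$, and the process with $V=(I-M)^{-1}(y_1-Mg_1)$ has $Tg_i=y_i$ for both $i$. It would then have two solutions.

Let $f=\gamma(\lambda\Delta y+(1-\lambda)\Delta g)$. The equation $M\Delta g=\Delta y$ is equivalent to $Pf=\Delta y$. View $f$ and $\Delta y$ as vectors in $\mathbb R^S$, where both sum to zero. If $\|f\|>|S|\,\|\Delta y\|$, then $P=U+\Delta y\,f^\top/(f^\top f)$ is positive and doubly stochastic, and $Pf=\Delta y$. This contradicts (8). Hence

$$\|\Delta g\|\le\frac{|S|+1}{\gamma(1-\lambda)}\|\Delta y\|.$$

The size of this constant will not matter.

We use three facts about Lipschitz maps [EG92]. They are differentiable almost everywhere. Their derivative vanishes almost everywhere on their zero set. For an injective Lipschitz map of $\mathbb R^m$ to itself, the volume of the image of a measurable set is the integral of the absolute Jacobian determinant over that set.

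For each set $A$ of features, apply the second fact to the component of $G$ orthogonal to the span of $A$. It shows that $\operatorname{rank}\nabla G\le|A|$ at almost every $y\in F$ for which $G(y)$ lies in that span. Thus

$$\operatorname{rank}\nabla G_0(y)\le\|W(y)\|_0\quad\text{for almost every }y\in F. \tag{9}$$

*Step 3: a well-posed rule satisfying (7) has high average rank.* Consider the chain that always redraws $l$, and that keeps $(i,\epsilon)$ with probability $p$ and otherwise redraws it. Its matrix $M$ annihilates $\xi$ and acts on $F$ as multiplication by $\theta=\gamma(1-\lambda)p/(1-\gamma\lambda p)$. Since $\kappa\ge1/2$, every $\theta\in(1/4,1/2)$ occurs for some $p<1$. By (8), for each such $\theta$ the map

$$\Psi_\theta(y)=\frac{y-\theta G_0(y)}{1-\theta}=y+\frac\theta{1-\theta}\big(y-G_0(y)\big)$$

is injective on $F$. By (7), it sends $Q$ into the set of points within $l_1$ distance $\delta\tau m$ of $Q$. That set has volume at most

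$$e^{\sqrt\delta m}\int_{\mathbb R^m}e^{-\operatorname{dist}_1(x,Q)/(\sqrt\delta\tau)}\,dx=e^{\sqrt\delta m}(1+\sqrt\delta)^m\operatorname{vol}(Q)\le e^{m/10}\operatorname{vol}(Q).$$

Therefore, for $y$ uniform on $Q$,

$$E_y\big|\det(I-\theta\nabla G_0(y))\big|\le(3/4)^me^{m/10}. \tag{10}$$

Now let $\theta$ be uniform on $(1/4,1/2)$. Every complex number $\zeta$ satisfies

$$E_\theta\log|1-\theta\zeta|\ge-\log(8e). \tag{11}$$

For $|\zeta|\le1$ this holds because $|1-\theta\zeta|\ge1/2$. For $|\zeta|>1$ we have $|1-\theta\zeta|\ge|\theta-x|$ with $x=\operatorname{Re}(1/\zeta)$. The mean of $\log|\theta-x|$ is smallest at $x=3/8$, where it equals $-\log(8e)$.

A matrix has no more nonzero eigenvalues than its rank. Sum (11) over the nonzero eigenvalues of $\nabla G_0(y)$, and then apply Jensen's inequality and (10):

$$-\log(8e)\,E_y\operatorname{rank}\nabla G_0\ \le\ E_{y,\theta}\log|\det(I-\theta\nabla G_0)|\ \le\ -m\big(\log\tfrac43-\tfrac1{10}\big).$$

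Together with (9), this gives $E_y\|W(y)\|_0\ge m/20\ge2k$.

*Step 4: proof of (i).* For $y\in Q$, the process with $P=U$ and $V=y$ has solution $G(y)$, with weights $W(y)$. Average the budget constraint over $y\in Q$. By Step 3,

$$k\ge2k\Pr\big(\text{(7) holds}\big).$$

So (7) is violated with probability at least $1/2$, and in that event the rule fails by Step 1.

*Step 5: proof of (ii).* Suppose that $W$ is $k$-sparse, $G$ is continuous and (7) holds. The range of $G_0$ lies in finitely many subspaces of dimension at most $k$. Hence almost every $x\in Q/2$ agrees with no point of that range in more than $k$ coordinates. Fix such an $x$.

By Brouwer's theorem, some $y\in Q$ equals the coordinatewise clipping of $y+x-G_0(y)$ to $Q$. If $|y_i|=\tau$, then $|y_i-G_0(y)_i|\ge\tau/2$, and (7) allows at most $2\delta m$ such coordinates. In all other coordinates $G_0(y)_i=x_i$. There are at least $(1-2\delta)m>k$ of these, a contradiction. So (7) is violated and the rule fails. ∎

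## 4 Convergence Analysis

The upper bounds hold for every $\mu$, all features bounded by one, every $H\ge1$ and $1\le k\le d$. When a bound exceeds $B^2$, the rule $W=0$ attains $B^2$ instead.

**Theorem 3** The rule of Algorithm 1 is $k$-sparse. On every process with $V\in K$ and from every starting point, the iterates $v_{t+1}=G(Tv_t)$ satisfy

$$\limsup_t\|v_t-V\|^2\le6HB^2/k.$$

**Proof:** Suppose that two coordinates $p_i,p_j$ lie in $(0,1/k)$. Transferring mass between them gives a second derivative of $\|\psi_i-\psi_j\|^2-6B^2<0$, contradicting local minimality. So at most one nonzero coordinate is below $1/k$, and $p$ has at most $k$ nonzero coordinates.

On $[0,1]$ we have $0\le h'\le3B^2/k$. With $g=G(y)$, first-order optimality therefore gives $\langle y-g,V-g\rangle\le3B^2/k$. Hence

$$\|g-V\|^2=\|y-V\|^2+2\langle y-g,V-g\rangle-\|y-g\|^2\le\|y-V\|^2+6B^2/k.$$

Taking $y=Tv_t$ gives $\|v_{t+1}-V\|^2\le\kappa^2\|v_t-V\|^2+6B^2/k$. Finally, $1/(1-\kappa^2)\le H$. ∎

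**Theorem 4** Algorithm 2 is a randomized well-posed rule with budget $k$. For every realization of the thresholds and every process with $V\in K$,

$$\|\hat V-V\|^2\le\frac{32HB^2\log(2d/k)}k.$$

**Proof:** If $(a,w)$ and $(a',w')$ satisfy (4) with thresholds $\beta_j$ and $\beta'_j$, then

$$(a_j-a'_j)(w_j-w'_j)\ge(\beta_j-\beta'_j)(|w_j|-|w'_j|). \tag{12}$$

For equal thresholds, summing (12) gives $\|G(y)-G(y')\|^2\le\langle y-y',G(y)-G(y')\rangle$. So $G$ is non-expansive, $GT$ is a contraction, and the rule is well-posed.

Let $\hat V=\Phi w$ be the solution, let $r=T\hat V-\hat V$, and write $V=\Phi w^*$ with $\|w^*\|_1\le B$. Square the inequality $\|\hat V+r-V\|\le\kappa\|\hat V-V\|$, and use (4) with $\beta\le\beta_j\le2\beta$:

$$(1-\kappa^2)\|\hat V-V\|^2\le2\langle r,V-\hat V\rangle\le4\beta B-2\beta\|w\|_1.$$

This proves the error bound, and also $\|w\|_1\le2B$.

It remains to bound the support. Suppose that $w_j\ne0$, and lower $\beta_j$ by $t>0$ while keeping the other thresholds fixed. Mark the new solution with primes. Then $\|r-r'\|\ge|a_j-a'_j|\ge t$. Since $T$ is non-expansive, (12) gives

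$$t^2\le\|r-r'\|^2\le-2\langle r-r',\hat V-\hat V'\rangle\le2t|w'_j|.$$

Thus $|w'_j|\ge t/2$.

Condition on all thresholds except $\beta_j$, and put $X=\min(\eta_j,L)$. Let $x_0$ be the infimum of the values of $X$ at which $w_j\ne0$. Then $\Pr(w_j\ne0)\le e^{-x_0}$. The preceding paragraph gives $|w_j|\ge\frac\beta{2L}(X-x_0)_+$, and $E(X-x_0)_+=e^{-x_0}-e^{-L}$. Hence

$$\Pr(w_j\ne0)\le\frac{2L}\beta E|w_j|+e^{-L}.$$

This also holds if $w_j$ vanishes for every value of $X$. Removing the conditioning and summing over $j$ gives $E\|w\|_0\le4BL/\beta+de^{-L}=k$. ∎

## 5 Comparison with Earlier Bounds

Theorem 1 of [ML12] multiplies the error of the solver by $1/(1-\gamma)$, which costs $H^2$ in squared error for TD(0). At a fixed number of features, our results show that the optimal dependence is $H$. They also show that no non-expansive solver can avoid the additional factor $\log(d/k)$.

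The closest lower bounds concern a fixed subspace that does not contain $V$. There the amplification of approximation error by TD [TV97] is known to be essentially unavoidable [MPW23, AJS23], and Lemma 1 is a construction in the same spirit. In our setting $V$ lies in the span of the features and the method chooses its own subspace, so those bounds do not apply. They also have no counterpart of the logarithm.

Limits on continuous or Lipschitz nonlinear approximation are studied through manifold widths [DHM89, CDPW20], and Step 5 is a topological argument of that type. That theory assumes regularity and has no dynamics. Theorem 2(i) derives regularity from uniqueness and does not depend on the Lipschitz constant. Step 2 is related to Gordon's observation that an approximator that exaggerates differences can destabilize value iteration [Gor95]. The proof of Theorem 1 is a resisting-oracle argument [NY83].

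Among the upper bounds, sparse points with duality gap $O(1/k)$, as used in Theorem 3, are also produced by the Frank–Wolfe method [Cla10]. The analysis of random $l_1$ weights in [MB10] and the Lasso support bounds in [BC13] assume sparse eigenvalue conditions, which Theorem 4 does not need. Exploiting the memorylessness of exponential perturbations is familiar from online learning [KV05].

## 6 Summary and Future Work

For $H\ge2$ and large $d/k$, sparsifying after each backup costs a factor $H$ in worst-case squared error, until the trivial bound $B^2$ is reached. Requiring a unique fixed point costs a further factor $\log(d/k)$. A concave penalty removes the logarithm, but any deterministic rule that does so on all bases must give up both uniqueness and continuity. Eligibility traces reduce the first cost exactly as they reduce $H$.

The bounds do not cover methods that solve a dense problem and sparsify at the end, or that minimize a penalized projected Bellman residual [GS11]. Three questions remain open:

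- Can a deterministic well-posed rule match Theorem 4, whose sparsity holds only in expectation?
- Is the bound for continuous $k$-sparse rules in Theorem 2(ii) attained?
- Does Theorem 2(i) persist when the hard process must be chosen before the rule's random seed?
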